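# MINIMAX-OPTIMAL DANTZIG SELECTORS FOR LOW-TUBAL-RANK TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known error bounds for completing a bounded low-tubal-rank tensor from noisy entries exceed the minimax lower bound by a logarithmic factor. We close this gap for all tensor shapes and ranks, with no lower limit on the sample size. A Dantzig selector with a relaxed residual norm attains the per-entry error $O((\sigma^2\vee\alpha^2)rd_1d_3/N)$ with exponentially high probability. A second selector, available in closed form, attains this rate in expectation when the noise has only a finite variance, and it replaces the entrywise bound $\alpha$ by a quantity that can be polynomially smaller. For matrices, this quantity involves only row and column norms. A matching lower bound holds throughout the undersampled regime. The main tool bounds the large singular values of a weighted graph by a sum over its cycles.

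***Index Terms***— tensor completion, Dantzig selector, tubal nuclear norm, minimax rate, matching polynomial

## 1. INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] represents a 3-way array by matrices in the Fourier domain. It leads to the tubal rank and to its convex surrogate, the tubal nuclear norm (TNN). A basic question is how accurately a tensor $\mathcal L^*\in\mathbb R^{d_1\times d_2\times d_3}$, $d_1\ge d_2$, of tubal rank $r$ can be estimated from $N$ random entries with noise variance $\sigma^2$.

Assuming $\|\mathcal L^*\|_\infty\le\alpha$, Wang, Song, Wu, Lai and Jin [1] studied the selector

$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\alpha}\|\mathcal L\|_\star\quad\text{s.t.}\quad\|\mathfrak X^*(\boldsymbol y-\mathfrak X(\mathcal L))\|_{\rm sp}\le\lambda,\tag{1}$$

where $\mathfrak X$ is the sampling operator. Put $\tilde d=(d_1+d_2)d_3$. For Gaussian noise and $N\gtrsim rd_1d_3\log\tilde d$, their Theorem 1 gives, with high probability,

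$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{d_1d_2d_3}\lesssim\max\Big\{(\sigma^2\vee\alpha^2)\frac{rd_1d_3\log\tilde d}{N},\ \alpha^2\sqrt{\frac{\log\tilde d}{N}}\Big\}.\tag{2}$$

The related bounds in [3, 4] contain the same logarithm.

For matrices, the logarithm has been removed under additional conditions. Keshavan, Montanari and Oh [5] use trimming and lose a factor depending on the aspect ratio. Klopp [6] assumes bounded noise and $N\gtrsim d_2\log\tilde d$. Liu and Weng [7] need at least $N\gtrsim d_2\log^4\tilde d$. Chen [8] brings row and column norms into the bound, but retains logarithms. All these bounds depend on the largest entry. Recent optimal results on exact completion [9, 10] concern noiseless, incoherent matrices.

This paper improves (2) as follows.

- Theorem 1 removes the logarithm, the second term and the sample size condition, for arbitrary $d_1,d_2,d_3$.
- Theorem 2 also dispenses with the entrywise bound and with all noise moments beyond the second. To our knowledge, it is new even for matrices.
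- Theorem 3 shows that both rates are optimal up to absolute constants.

Our main lemma counts outlying singular values by Jensen's formula and a second moment of the characteristic polynomial. This strategy is due to Mohanty and Rajaraman [11]; see [12, 13] for related determinant methods. We combine it with the matching polynomial, using the expansion of Godsil and Gutman [14] and the recursion of Heilmann and Lieb [15]. The restricted strong convexity argument follows the pattern of [16, 17].

## 2. NOTATIONS AND PRELIMINARIES

Table 1 collects the notation. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $s_j(A)$ are the singular values of a matrix $A$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. The $\epsilon_i$ are independent uniform signs, independent of all other variables.

**Table 1**: Notation

| Symbol | Meaning | Symbol | Meaning |
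|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $m$ | $d_1d_3$ |
| $p$ | $N/D$ | $k$ | $N/d_2=pm$ |
| $\theta$ | $\sqrt{p/m}$ | $\widetilde T_f$ | $f$-th frontal slice of the unnormalized mode-3 DFT of $\mathcal T$ |

**Definition 1 (ranks and norms [2, 18]).** The tubal rank of $\mathcal T$ is $\max_f\operatorname{rank}\widetilde T_f$. Its average rank is $d_3^{-1}\sum_f\operatorname{rank}\widetilde T_f$, which is no larger. The TNN and its dual norm are

$$\|\mathcal T\|_\star=d_3^{-1}\sum_f\|\widetilde T_f\|_*,\qquad\|\mathcal T\|_{\rm sp}=\max_f\|\widetilde T_f\|.$$

We write $\|\mathcal T\|_{\infty,2}$ for the largest Frobenius norm of a slice $\mathcal T(a,:,:)$ or $\mathcal T(:,b,:)$.

**Definition 2 (thresholding and excess).** The operator $\mathfrak S_t$ replaces each singular value $s$ of each $\widetilde T_f$ by $(s-t)_+$. The excess of $\mathcal T$ over $t$ is

$$\delta_t(\mathcal T)=\|\mathfrak S_t(\mathcal T)\|_F=\Big(d_3^{-1}\sum_{f,j}(s_j(\widetilde T_f)-t)_+^2\Big)^{1/2}.$$

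For a complex matrix, use the same formula with $d_3=1$.

The excess is the Frobenius distance to the ball $\{\|\cdot\|_{\rm sp}\le t\}$. Hence $\delta_t$ is convex and

$$\delta_{s+t}(\mathcal A+\mathcal B)\le\delta_s(\mathcal A)+\delta_t(\mathcal B).\tag{3}$$

Also, $\mathfrak S_t$ is the proximal map of $t\|\cdot\|_\star$, so it is 1-Lipschitz in $\|\cdot\|_F$.

**Definition 3 (sampling graph and trimming).** Positions $(a_i,b_i,c_i)$ define a bipartite multigraph on $V=[d_1]\sqcup[d_2]$, in which edge $i$ joins $a_i$ to $b_i$. Write $i\sim v$ if $v$ is an endpoint of $i$. A *cycle* is a directed closed walk with distinct edges and distinct vertices, taken up to cyclic shift. In particular, two parallel edges form two cycles of length two.

Given real values $u_i$, *trimming at level $\kappa$* keeps index $i$ if

$$\sum_{j\sim v:\ |u_j|\le|u_i|}u_j^2\le\kappa^2\quad\text{at both endpoints }v\text{ of }i.$$

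Set $u_i^\circ=u_i$ if $i$ is kept and $u_i^\circ=0$ otherwise. Considering the largest kept value at $v$ shows that $\sum_{i\sim v}(u_i^\circ)^2\le\kappa^2$ for every $v$.

## 3. TWO TENSOR DANTZIG SELECTORS

Let $\mathcal L^*$ have average rank at most $r$, where $r\ge1$. We observe

$$y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\xi_i,\qquad\mathcal X_i=\boldsymbol e_{a_i}\circ\boldsymbol e_{b_i}\circ\boldsymbol e_{c_i},\qquad i\in[N].$$

The pairs $(\mathcal X_i,\xi_i)$ are i.i.d., and the positions are uniform. Let $\mathfrak X(\mathcal T)=(\langle\mathcal T,\mathcal X_i\rangle)_i$ and $\mathfrak X^*(\boldsymbol z)=\sum_iz_i\mathcal X_i$. We consider two settings.

**Setting A** (that of [1]). Here $\|\mathcal L^*\|_\infty\le\alpha$ with $\alpha>0$. The noise is $\mathcal N(0,\sigma^2)$ and independent of the positions.

**Setting B.** Here $\mathbb E[\xi_i|\mathcal X_i]=0$ and $\mathbb E[\xi_i^2|\mathcal X_i]\le\sigma^2$. For some $\beta>0$,

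$$\|\mathcal L^*\|_{\infty,2}^2\le\beta^2m,\qquad\sum_{a,b}\|\mathcal L^*(a,b,:)\|_2^4\le r\beta^4m^2.\tag{4}$$

Condition (4) holds if every tube has root mean square at most $\beta$. Thus Setting A is a special case of Setting B with $\beta=\alpha$.

For Setting A, define $\|\Theta\|_\square=\max\{\|\Theta\|_\star,\|\Theta\|_F,\|\Theta\|_\infty/\theta\}$. Its dual norm is

$$\|\mathcal W\|_\diamond=\min_{\mathcal W_1+\mathcal W_2+\mathcal W_3=\mathcal W}\big\{\|\mathcal W_1\|_{\rm sp}+\|\mathcal W_2\|_F+\theta\|\mathcal W_3\|_1\big\}\le\|\mathcal W\|_{\rm sp}.\tag{5}$$

The *relaxed selector* is

$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\alpha}\|\mathcal L\|_\star\quad\text{s.t.}\quad\|\mathfrak X^*(\boldsymbol y-\mathfrak X(\mathcal L))\|_\diamond\le\lambda.\tag{6}$$

For Setting B, trim $\boldsymbol y$ at level $\kappa=4\sqrt{(\sigma^2+\beta^2)k}$. As in [19], replace $\mathfrak X^*\mathfrak X$ by its mean. The *trimmed selector* is

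$$\check{\mathcal L}\in\operatorname*{argmin}_{\mathcal L}\|\mathcal L\|_\star\quad\text{s.t.}\quad\|\mathfrak X^*(\boldsymbol y^\circ)-p\mathcal L\|_{\rm sp}\le11\kappa.\tag{7}$$

### 3.1. Algorithms

By (5), Problem (6) is a semidefinite program of polynomial size. Problem (7) is solved by soft thresholding: by Weyl's inequality, this minimizes every singular value of every Fourier slice over the feasible set. We always take this solution.

> **Algorithm 1**: Trimmed selector
>
> **Input:** $\{\mathcal X_i\}$, $\boldsymbol y$, $\kappa$.
> 1. Sort the observations in each horizontal and each lateral slice by magnitude.
> 2. Compute $\boldsymbol y^\circ$ from the cumulative sums of squares.
>
> **Output:** $\check{\mathcal L}=p^{-1}\mathfrak S_{11\kappa}(\mathfrak X^*(\boldsymbol y^\circ))$.

The algorithm uses one t-SVD and costs $O(N\log N+D(d_2+\log d_3))$.

### 3.2. Statistical Performance

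All proofs are in Section 4. The first lemma is the usual compatibility inequality; compare [1, Lemma 1].

**Lemma 1.** *If $\|\mathcal L^*+\Delta\|_\star\le\|\mathcal L^*\|_\star$, then $\|\Delta\|_\star\le\sqrt{8r}\|\Delta\|_F$.*

The second lemma takes the place of the matrix Bernstein inequality.

**Lemma 2.** *Let a fixed bipartite multigraph have weights $h_i\in\mathbb C$ with $\sum_{i\sim v}|h_i|^2\le1$ for all $v$. Put $Q_q=\sum_\gamma\prod_{i\in\gamma}|h_i|^q$, where $\gamma$ runs over all cycles. Then*

$$\text{(a)}\ \ \mathbb E\,\delta_\pi\Big(\sum_i\epsilon_ih_i\boldsymbol e_{a_i}\boldsymbol e_{b_i}^\top\Big)^2\le5Q_2,\qquad\text{(b)}\ \ \delta_2\Big(\sum_ih_i\boldsymbol e_{a_i}\boldsymbol e_{b_i}^\top\Big)^2\le5Q_1.$$

*For real $h_i$, both bounds also hold with $\mathcal X_i$ in place of $\boldsymbol e_{a_i}\boldsymbol e_{b_i}^\top$.*

No dimension appears in these bounds. Since the squared excess is an average over Fourier slices, no union bound over the slices is needed.

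#### 3.2.1. Bounded Tensors

Two lemmas control the noise and the design.

**Lemma 3.** *In Setting A, $\|\mathfrak X^*(\boldsymbol\xi)\|_\diamond\le C_0\sigma\sqrt k$ with probability at least $1-3e^{-m}$.*

**Lemma 4.** *Let $\varphi=C_1\alpha\sqrt{rm/p}$, with $C_1\ge2$ large enough. With probability at least $1-e^{-rm}$, the inequality $\|\mathfrak X(\Delta)\|_2^2\ge\frac p2\|\Delta\|_F^2$ holds for all $\Delta$ such that*

$$\|\Delta\|_\infty\le2\alpha,\qquad\|\Delta\|_\square\le\sqrt{8r}\|\Delta\|_F,\qquad\|\Delta\|_F\ge\varphi.$$

**Theorem 1.** *In Setting A, let $N\ge1$ and $\lambda=C_0\sigma\sqrt{N/d_2}$. With probability at least $1-4e^{-d_1d_3}$, Problem (6) is feasible and each of its solutions satisfies*

$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le C(\sigma^2\vee\alpha^2)\frac{rd_1d_3}{N}.$$

Thus a number of samples proportional to the degrees of freedom suffices for any fixed accuracy.

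The proof also improves the guarantee for the original program (1). Outside an event of probability $e^{-rm}$, its per-entry error is at most $C(\lambda^2/k+\alpha^2)rm/N$ whenever $\|\mathfrak X^*(\boldsymbol\xi)\|_{\rm sp}\le\lambda$.

However, (1) cannot always be run at the level $\lambda\asymp\sigma\sqrt k$. Take $d_3=1$, $d_1=d_2=d\to\infty$, $\sigma=\alpha=1$, and $k$ fixed. With probability tending to one, the largest $|\xi_i|$ exceeds $\sqrt{\log d}+2$ and its position is sampled only once. The spectral norm dominates every entry, so (1) is then infeasible for all $\lambda\le\sqrt{\log d}$. This is why we relax the norm.

#### 3.2.2. Spiky Tensors and Heavy-Tailed Noise

Call i.i.d. pairs $(\mathcal X_i,u_i)_{i\le N}$ *admissible* if every row sum and column sum of the matrix

$$B_{ab}=N\,\mathbb E\big[u_1^2\mathbf 1\{a_1=a,\ b_1=b\}\big]$$

is at most $1/16$.

**Lemma 5.** *An admissible sample, trimmed at level 1, satisfies*

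$$\mathbb E\,\delta_{11}\big(\mathfrak X^*(\boldsymbol u^\circ)-\mathbb E\mathfrak X^*(\boldsymbol u)\big)^2\le27^2\|B\|_F^2.$$

**Theorem 2.** *In Setting B, for every $N\ge1$, the output of Algorithm 1 satisfies*

$$\frac{\mathbb E\|\check{\mathcal L}-\mathcal L^*\|_F^2}{D}\le C(\sigma^2+\beta^2)\frac{rd_1d_3}{N}.$$

*If $d_3=1$, the second condition in (4) follows from the first.*

The gain over (2) can be polynomial. A tensor equal to one on an $n\times n\times d_3$ block and zero elsewhere has $r=\alpha=1$, while $\beta^2=n/d_1$.

For any nonzero matrix $L^*$ of rank $r$, the choice $\beta^2=\|L^*\|_{\infty,2}^2/d_1$ gives

$$\mathbb E\|\check L-L^*\|_F^2\le\frac{Cr}{p}\big(\|L^*\|_{\infty,2}^2+\sigma^2d_1\big).$$

The noiseless bound in [8, Corollary 1] has logarithmic factors and an additional term $r\|L^*\|_\infty^2/p^2$. The log-free heavy-tail bounds in [7] require symmetric noise, a moment beyond the second, or $d_1\ge d_2\log^4\tilde d$. Theorem 2 needs none of these conditions. It is a bound in expectation, whereas [7, 8] give high-probability bounds.

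#### 3.2.3. Optimality

**Theorem 3.** *Let $r\in[d_2]$ and $2\le N\le D$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. For every estimator $\bar{\mathcal L}$, there is a tensor $\mathcal L^*$ of tubal rank at most $r$, with $\|\mathcal L^*\|_\infty\le\alpha$, such that*

$$\frac{\mathbb E\|\bar{\mathcal L}-\mathcal L^*\|_F^2}{D}\ge\frac1{16}\min\Big\{\alpha^2,\ (\sigma^2\vee\alpha^2)\frac{rd_1d_3}{N}\Big\}.$$

The zero estimator has per-entry error at most $\beta^2$ under (4). Hence Theorems 2 and 3 determine the minimax risk in Setting A for $2\le N\le D$, up to absolute constants. They do the same in Setting B, with $\beta$ in place of $\alpha$. The proof of Theorem 3 uses the standard construction with repeated columns [19].

## 4. PROOFS

### 4.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $L$ and $E$ be the block diagonal matrices formed by the Fourier slices of $\mathcal L^*$ and $\Delta$. Let $P$ and $P'$ project onto the column and row spaces of $L$. Put $E_2=(I-P)E(I-P')$ and $E_1=E-E_2$.

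Since $\|L+E_2\|_*=\|L\|_*+\|E_2\|_*$, the hypothesis gives $\|E_2\|_*\le\|E_1\|_*$. Moreover, $\operatorname{rank}E_1\le2rd_3$ and $\|E_1\|_F\le\|E\|_F=\sqrt{d_3}\|\Delta\|_F$. Thus $d_3\|\Delta\|_\star\le2\|E_1\|_*\le d_3\sqrt{8r}\|\Delta\|_F$. ∎

*Proof of Lemma 2.* **Step 1: the matching polynomial.** For $S\subseteq V$, let

$$\mu_S(z)=\sum_M(-z^2)^{|M|}\prod_{i\in M}|h_i|^2,$$

where $M$ runs over the matchings inside $S$. For $v\in S$,

$$\mu_S=\mu_{S\setminus v}-z^2\sum_{w\in S}\ \sum_{i\text{ joining }v,w}|h_i|^2\mu_{S\setminus\{v,w\}}.$$

We claim that $\mu_S\ne0$ and $|\mu_{S\setminus v}|\le2|\mu_S|$ on $|z|\le1/2$. This follows by induction on $|S|$ from $\mu_\emptyset=1$, because the recursion gives $|\mu_S/\mu_{S\setminus v}|\ge1-\frac14\cdot2$.

**Step 2: the determinant.** For complex $\zeta_i$ of modulus one, put

$$A_\zeta=\sum_i\zeta_ih_i\boldsymbol e_{a_i}\boldsymbol e_{b_i}^\top,\qquad H=\begin{pmatrix}0&A_\zeta\\A_\zeta^*&0\end{pmatrix},\qquad F(z)=\frac{\det(I-zH)}{\mu_V(z)}.$$

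Expand the determinant over permutations, and expand each entry of $H$ over edges. A transposition that uses edge $i$ twice contributes $-z^2|h_i|^2$, and such transpositions form a matching. Every other nontrivial permutation cycle gives a cycle of the multigraph. Therefore

$$F(z)=\sum_{\Gamma}\frac{\mu_{V\setminus V(\Gamma)}(z)}{\mu_V(z)}\prod_{\gamma\in\Gamma}\big(-z^{|\gamma|}w_\gamma\big).\tag{8}$$

Here $\Gamma$ runs over families of vertex-disjoint cycles, including the empty family. The weight $w_\gamma$ has a factor $\zeta_ih_i$ for each edge traversed from $a_i$ to $b_i$, and the conjugate factor for each edge traversed in reverse. By Step 1, the term indexed by $\Gamma$ has modulus at most $\prod_{\gamma\in\Gamma}\prod_{i\in\gamma}2|z||h_i|$.

**Step 3: Jensen's formula.** The function $F$ is holomorphic near $\{|z|\le1/2\}$, and $F(0)=1$. Its numerator is $\prod_j(1-z^2s_j^2)$, where $s_j=s_j(A_\zeta)$. So for $t\ge2$,

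$$2\sum_j\log_+(s_j/t)=J(t):=\frac1{2\pi}\int_0^{2\pi}\log|F(e^{\mathrm i\psi}/t)|\,d\psi.$$

We also have $(s-2)_+^2\le\int_2^\infty4t\log_+(s/t)\,dt$. Indeed, both sides vanish for $s\le2$, and for $s>2$ their derivatives satisfy $2(s-2)\le2(s^2-4)/s$. Hence

$$\delta_2(A_\zeta)^2\le\int_2^\infty2tJ(t)\,dt.\tag{9}$$

**Step 4: part (a).** Let the $\zeta_i$ be independent and uniform on the unit circle. A family $\Gamma$ is determined by its directed edges. Distinct terms of (8) therefore carry distinct monomials in the $\zeta_i^{\pm1}$, and are orthogonal. Every cycle has length at least two, so for $|z|=1/t$,

$$\mathbb E|F(z)|^2\le\prod_\gamma\Big(1+\prod_{i\in\gamma}\frac{4|h_i|^2}{t^2}\Big)\le\exp(16Q_2/t^4).$$

Concavity of the logarithm gives $\mathbb EJ(t)\le8Q_2/t^4$. By (9), $\mathbb E\delta_2(A_\zeta)^2\le2Q_2$.

Realize $\epsilon_i$ as the sign of $\operatorname{Re}\zeta_i$. Then $\mathbb E[A_\zeta|\epsilon]=\frac2\pi A_\epsilon$, and convexity yields $\mathbb E\delta_\pi(A_\epsilon)^2\le(\pi/2)^2\cdot2Q_2\le5Q_2$.

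**Step 5: part (b).** Take all $\zeta_i=1$. Write $Q_1=Q'+Q''$, where $Q''$ is the contribution of the cycles of length two. From each class of parallel edges, retain one edge of largest modulus. The retained graph has only cycles of length at least four. For this graph, (8) gives $J(t)\le16Q'/t^4$, so by (9) its squared excess is at most $4Q'$.

Within one parallel class,

$$\Big(\sum_{i\text{ not retained}}|h_i|\Big)^2\le\sum_{i\ne j}|h_i||h_j|.$$

The other edges thus form a matrix of squared Frobenius norm at most $Q''$. By (3), the total excess is at most $2\sqrt{Q'}+\sqrt{Q''}\le\sqrt{5Q_1}$.

Finally, each Fourier slice of $\mathcal X_i$ is $\boldsymbol e_{a_i}\boldsymbol e_{b_i}^\top$ times a number of modulus one. Averaging the matrix bounds over the slices proves the tensor bounds. ∎

### 4.2. Trimming and the Proof of Theorem 2

Consider an admissible sample. The Schur test gives $\|B\|\le1/16$. The edges of a cycle have distinct indices, and distinct samples are independent. Summing over the indices and vertices of cycles of each length $2l$ gives, for $0<x<16$,

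$$\mathbb E\sum_\gamma\prod_{i\in\gamma}xu_i^2\le\sum_{l\ge1}x^{2l}\operatorname{tr}(BB^\top)^l\le\frac{x^2\|B\|_F^2}{1-x^2/256}.\tag{10}$$

Take an independent copy $(\mathcal X_i',u_i')_{i\le N}$. Call an observation *flagged* if it is discarded when all $2N$ observations are trimmed together at level 1. An observation discarded within its own sample is necessarily flagged.

**Lemma 6.** *Fix $I\subseteq[N]$ and condition on $(\mathcal X_i,u_i)_{i\in I}$. If each vertex meets at most two edges of $I$, then all of them are flagged with probability at most $\prod_{i\in I}4|u_i|$. If $I=\{i\}$, this probability is also at most $8u_i^2$.*

*Proof.* A zero value is never flagged, so assume that $u_i\ne0$ on $I$. Let $I_0=\{i\in I:|u_i|<1/2\}$. Both claims are trivial if $I_0$ is empty.

If $i\in I_0$ is flagged, then at some endpoint $v(i)$ the pooled observations outside $I$ satisfy

$$\sum_{j\notin I,\ j\sim v(i)}u_j^2\mathbf 1\{|u_j|\le|u_i|\}>1-2u_i^2>\tfrac12.\tag{11}$$

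Fix one of the $2^{|I_0|}$ choices of endpoints, and let $S$ be the set of chosen vertices. For $v\in S$, put $t_v=\min\{|u_i|:v(i)=v\}$. Define

$$\Sigma=\sum_{v\in S}t_v^{-2},\qquad Y_j=\sum_{v\in S:\ j\sim v}\frac{u_j^2}{2t_v^2}\mathbf 1\{|u_j|\le t_v\}\quad(j\notin I).$$

The $Y_j$ are independent and lie in $[0,1]$. Admissibility of the two samples gives $\sum_j\mathbb EY_j\le\Sigma/16$. If (11) holds for all $i\in I_0$, then $\sum_jY_j>\Sigma/4$. Since $e^y\le1+2y$ on $[0,1]$, this has probability at most

$$e^{-\Sigma/4+\Sigma/8}=\prod_{v\in S}e^{-1/(8t_v^2)}\le\prod_{v\in S}4t_v^2\le\prod_{i\in I_0}2|u_i|.$$

The last step uses $2t_v\le1$ and the fact that each vertex is chosen at most twice. Summing over the choices proves the first claim, since $4|u_i|\ge1$ on $I\setminus I_0$. For $I=\{i\}$, the two choices each contribute at most $4u_i^2$. ∎

*Proof of Lemma 5.* Write $\mathcal U=\mathfrak X^*(\boldsymbol u^\circ)=\mathcal G+\mathcal H$. Here $\mathcal G$ is the sum over unflagged observations, and $\mathcal H$ is the sum over observations that are kept but flagged. Decompose the copy in the same way, as $\mathcal U'=\mathcal G'+\mathcal H'$. Each of these four sums involves only kept observations, so its weights satisfy the hypothesis of Lemma 2. Below, $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

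*Unflagged part.* The flag of an observation depends only on that observation and on the pooled multiset. Exchanging the $i$-th observations of the two samples therefore preserves the joint law and negates the $i$-th summand of $\mathcal G-\mathcal G'$, leaving the others unchanged. Thus we may insert independent signs $\epsilon_i$ in this sum without changing its law. By (3), Lemma 2(a), and (10) with $x=1$,

$$\|\delta_{2\pi}(\mathcal G-\mathcal G')\|_{L^2}\le2\sqrt{5\cdot\tfrac{256}{255}}\,\|B\|_F\le4.5\|B\|_F.$$

*Flagged part.* Apply Lemma 2(b) to $\mathcal H$. For each possible cycle, condition on its observations and use Lemma 6. By (10) with $x=4$,

$$\mathbb E\delta_2(\mathcal H)^2\le5\,\mathbb E\sum_\gamma\prod_{i\in\gamma}|u_i|\mathbf 1\{i\text{ flagged}\}\le5\,\mathbb E\sum_\gamma\prod_{i\in\gamma}4u_i^2\le(9.25\|B\|_F)^2.$$

The same bound holds for $\mathcal H'$. Since $2\pi+4<11$, convexity and (3) give

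$$\|\delta_{11}(\mathcal U-\mathbb E\mathcal U)\|_{L^2}\le\|\delta_{11}(\mathcal U-\mathcal U')\|_{L^2}\le23\|B\|_F.$$

*Bias.* Given its value and position, observation $i$ is discarded with probability at most $4|u_i|$. Hence entry $(a,b,c)$ of $\mathbb E\mathcal U-\mathbb E\mathfrak X^*(\boldsymbol u)$ has modulus at most

$$4N\,\mathbb E\big[u_1^2\mathbf 1\{(a_1,b_1,c_1)=(a,b,c)\}\big].$$

These bounds sum over $c$ to $4B_{ab}$, so the bias has Frobenius norm at most $4\|B\|_F$. One more use of (3) completes the proof. ∎

*Proof of Theorem 2.* Put $u_i=y_i/\kappa$. Since $\kappa^2=16(\sigma^2+\beta^2)pm$,

$$B_{ab}\le\frac{\|\mathcal L^*(a,b,:)\|_2^2+\sigma^2d_3}{16(\sigma^2+\beta^2)m}.$$

By (4) and $d_2\le d_1$, the sample is admissible and $\|B\|_F\le\sqrt r/16$.

Let $\mathcal M=\mathbb E\mathfrak X^*(\boldsymbol u)=(p/\kappa)\mathcal L^*$. Lemma 5 gives

$$\mathfrak X^*(\boldsymbol u^\circ)=\mathcal M+\mathcal E_1+\mathcal E_2,\qquad\|\mathcal E_1\|_{\rm sp}\le11,\qquad\mathbb E\|\mathcal E_2\|_F^2\le(27/16)^2r.$$

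By Weyl's inequality, each Fourier slice of $\mathfrak S_{11}(\mathcal M+\mathcal E_1)$ has rank at most that of the corresponding slice of $\mathcal M$. So $\mathfrak S_{11}(\mathcal M+\mathcal E_1)-\mathcal M$ has average rank at most $2r$ and spectral norm at most 22. Its Frobenius norm is therefore at most $22\sqrt{2r}$. Since $\mathfrak S_{11}$ is 1-Lipschitz,

$$\big(\mathbb E\|\check{\mathcal L}-\mathcal L^*\|_F^2\big)^{1/2}\le\frac\kappa p\Big(22\sqrt2+\frac{27}{16}\Big)\sqrt r\le132\sqrt{\frac{(\sigma^2+\beta^2)rm}{p}}.$$

Squaring and dividing by $D$ gives the bound.

Now let $d_3=1$, and let $P$ project onto the row space of $L^*$. Then $L^*_{ab}=\langle L^*(a,:),P\boldsymbol e_b\rangle$, so $(L^*_{ab})^2\le\|L^*\|_{\infty,2}^2P_{bb}$. It follows that

$$\sum_{a,b}(L^*_{ab})^4\le\|L^*\|_{\infty,2}^2\sum_bP_{bb}\sum_a(L^*_{ab})^2\le r\|L^*\|_{\infty,2}^4.\qquad∎$$

### 4.3. Proof of Theorem 1

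We use four standard facts [20, Chapters 5, 6, 11, 12]. The $X_i$ are i.i.d., and suprema are over separable classes.

**(F1) Symmetrization and contraction.** If all $|\phi|\le\rho$, then
$$\mathbb E\sup_\phi\Big|\sum_i\big(\phi(X_i)^2-\mathbb E\phi(X_i)^2\big)\Big|\le8\rho\,\mathbb E\sup_\phi\Big|\sum_i\epsilon_i\phi(X_i)\Big|.$$

**(F2) Talagrand–Bousquet inequality.** Suppose that all $\phi$ are centered, with $|\phi|\le K$ and $N\mathbb E\phi^2\le\nu$. Then $Z=\sup_\phi|\sum_i\phi(X_i)|$ is at most $2\mathbb EZ+\sqrt{2\nu t}+2Kt$ with probability at least $1-e^{-t}$.

**(F3) Self-bounding functions.** Let $Z\ge0$ be a function of the $X_i$, and let $Z_i$ be a function of all but $X_i$. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb P(Z>2\mathbb EZ+t)\le e^{-t}$.

**(F4) Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $K\sqrt{2t}$ with probability at most $e^{-t}$.

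Let $\boldsymbol g$ be a standard Gaussian vector independent of the positions. We first show that

$$\mathbb E\|\mathfrak X^*(\boldsymbol g)\|_\diamond\le15\sqrt k.\tag{12}$$

The values $u_i=g_i/(4\sqrt k)$ are admissible, with $B_{ab}=1/(16d_1)$ and $\|B\|_F\le1/16$. Trim them at level 1. The kept set depends only on positions and magnitudes, so it is independent of the signs. Lemma 2(a) and (10) give $\mathbb E\delta_\pi(\mathfrak X^*(\boldsymbol u^\circ))\le2.25/16$. By Lemma 6,

$$\mathbb E\sum_{i\text{ discarded}}|g_i|\le\frac{8N}{16k}\mathbb E|g_1|^3\le d_2\le m.$$

By (5), the left side of (12) is at most $4\sqrt k(\pi+2.25/16)+\theta m$. As $\theta m=\sqrt k$, this proves (12).

Next, consider all tensors $\Theta$ with $\|\Theta\|_\square\le\rho$, $\|\Theta\|_F\le\rho_F$ and $\|\Theta\|_\infty\le\rho_\infty$. By Jensen's inequality, $\mathbb E\|\mathfrak X^*(\boldsymbol\epsilon)\|_\diamond\le\sqrt{\pi/2}\,\mathbb E\|\mathfrak X^*(\boldsymbol g)\|_\diamond$. Apply (F1) and (12), and then (F2) with $K=\rho_\infty^2$ and $\nu=p\rho_\infty^2\rho_F^2$. With probability at least $1-e^{-t}$,

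$$\sup_\Theta\big|\|\mathfrak X(\Theta)\|_2^2-p\|\Theta\|_F^2\big|\le C\big(\rho_\infty\rho\sqrt k+\rho_\infty\rho_F\sqrt{pt}+\rho_\infty^2t\big).\tag{13}$$

*Proof of Lemma 3.* Use (13) with $\rho=\rho_F=1$, $\rho_\infty=\theta$ and $t=m$. With probability at least $1-e^{-m}$, we have $\|\mathfrak X(\Theta)\|_2^2\le Cp$ whenever $\|\Theta\|_\square\le1$. On this event, $\boldsymbol g\mapsto\|\mathfrak X^*(\boldsymbol g)\|_\diamond$ is $\sqrt{Cp}$-Lipschitz. By (F4), it exceeds its conditional mean $\Phi=\mathbb E_g\|\mathfrak X^*(\boldsymbol g)\|_\diamond$ by more than $\sqrt{2Ck}$ with conditional probability at most $e^{-m}$.

Define $\Phi_i$ like $\Phi$, with the $i$-th summand omitted. Let $\Theta_g$ be a measurable maximizer of $\langle\mathfrak X^*(\boldsymbol g),\Theta\rangle$ over $\|\Theta\|_\square\le1$. Jensen's inequality, and the use of $\Theta_g$ as a test tensor for $\Phi_i$, give

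$$0\le\Phi-\Phi_i\le\mathbb E_g[g_i\langle\mathcal X_i,\Theta_g\rangle]\le\theta,\qquad\sum_i(\Phi-\Phi_i)\le\Phi.$$

By (F3) applied to $\Phi/\theta$, and by (12), we have $\Phi\le30\sqrt k+\theta m=31\sqrt k$ with probability at least $1-e^{-m}$. Combine the three events and write $\boldsymbol\xi=\sigma\boldsymbol g$. ∎

*Proof of Lemma 4.* Use (13) with $\rho=\sqrt{8r}\varphi$, $\rho_F=\varphi$, $\rho_\infty=2\alpha$ and $t=rm$. Its right side equals

$$Cp\varphi^2\Big(\frac{2\sqrt8+2}{C_1}+\frac4{C_1^2}\Big),$$

which is at most $p\varphi^2/2$ for large $C_1$. For any $\Delta$ as in the lemma, $\Theta=\varphi\Delta/\|\Delta\|_F$ satisfies the three constraints and has $\|\Theta\|_F=\varphi$. Hence $\|\mathfrak X(\Theta)\|_2^2\ge p\varphi^2/2$, and rescaling gives the claim. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 3 and 4. Then $\mathcal L^*$ is feasible. With Lemma 1, the error $\Delta=\hat{\mathcal L}-\mathcal L^*$ satisfies

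$$\|\Delta\|_\infty\le2\alpha,\qquad\|\Delta\|_\star\le\sqrt{8r}\|\Delta\|_F,\qquad\|\mathfrak X^*\mathfrak X(\Delta)\|_\diamond\le2\lambda.$$

Suppose that $\|\Delta\|_F\ge\varphi$. Then $\|\Delta\|_\infty/\theta\le2\alpha\sqrt{m/p}\le\|\Delta\|_F$, so $\|\Delta\|_\square\le\sqrt{8r}\|\Delta\|_F$. Lemma 4 and duality give

$$\frac p2\|\Delta\|_F^2\le\langle\mathfrak X^*\mathfrak X(\Delta),\Delta\rangle\le2\lambda\sqrt{8r}\|\Delta\|_F.$$

Whether or not $\|\Delta\|_F\ge\varphi$, we conclude that

$$\frac{\|\Delta\|_F^2}{D}\le\max\Big\{C_1^2\alpha^2,\ \frac{128\lambda^2}{k}\Big\}\frac{rm}{N}.$$

Substituting $\lambda=C_0\sigma\sqrt k$ proves the theorem. Since $\|\cdot\|_\diamond\le\|\cdot\|_{\rm sp}$, the same argument applies to (1) whenever $\mathcal L^*$ is feasible for it. ∎

### 4.4. Proof of Theorem 3

Fix an integer $1\le w\le d_2/r$ and a number $0<\eta\le\alpha$. Choose disjoint sets $S_1,\dots,S_r\subseteq[d_2]$ of size $w$. For signs $\omega_{alc}$, let $\mathcal L_\omega(a,b,c)=\eta\,\omega_{alc}$ when $b\in S_l$, and let all other entries be zero. Each Fourier slice has at most $r$ distinct nonzero columns, so the tubal rank is at most $r$. There are $rm$ signs, each governing a block of $w$ entries.

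Suppose that flipping any one sign changes the law of the data by at most $\tau$ in total variation. We use Assouad's argument: pair the sign vectors that differ in a given block, and apply $(x-\eta)^2+(x+\eta)^2\ge2\eta^2$ to each entry of that block. The per-entry risk, averaged over $\omega$, is then at least

$$\frac{rw}{d_2}\eta^2(1-\tau).\tag{14}$$

First take $\eta=\alpha$ and $w=\min\{\lfloor d_2/r\rfloor,\lfloor D/N\rfloor\}$. A given block is unobserved with probability $(1-w/D)^N\ge(1-1/N)^N\ge1/4$. So we may take $\tau=3/4$, and (14) is at least $\frac18\alpha^2\min\{1,rm/N\}$.

If $\sigma>0$, take instead $w=\lfloor d_2/r\rfloor$ and $\eta^2=\min\{\alpha^2,\sigma^2rm/(4N)\}$. Flipping one sign gives Kullback–Leibler divergence $2pw\eta^2/\sigma^2\le1/2$. By Pinsker's inequality we may take $\tau=1/2$, and (14) is at least $\frac1{16}\min\{\alpha^2,\sigma^2rm/N\}$.

The larger of the two bounds proves the theorem. ∎

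## 5. CONCLUSION

For $2\le N\le D$ uniformly sampled entries, the minimax per-entry risk of completing a bounded tensor of tubal rank $r$ has order $\min\{\alpha^2,(\sigma^2\vee\alpha^2)rd_1d_3/N\}$. A relaxed Dantzig selector attains the nontrivial part of this rate with exponentially high probability. A trimmed selector attains it in expectation, using one t-SVD, under finite noise variance and the weaker condition (4). Two questions remain open here: whether the tube condition in (4) can be dropped uniformly in $d_3$, and whether Theorem 2 has a high-probability version.
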